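\documentclass{article}
\usepackage[vmargin=20mm,hmargin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Exact Price of Shrinking the\\ Attraction Region of a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreusser, Osher and Wang proposed to avoid saddle points deterministically by reducing the dimension of their attraction region, without losing convergence speed. We determine how far this is possible for gradient schemes with memory and prescribed matrix coefficients. Consider the eventually periodic schemes on $\R^n$ whose attraction regions at quadratic saddles of index one have codimension at least $m$. The infimum of their convergence factors on convex quadratics of condition number $\kappa$ is exactly
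\[
\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{1/m^*},
\]
where $m^*=m$ if the sphere $S^{n-1}$ carries a field of tangent $(m-1)$-planes, and $m^*=m+1$ otherwise. A finite-time version holds without periodicity. At the speed of gradient descent one can therefore remove about $\sqrt\kappa$ dimensions, and no more. We also show that schemes with sufficient decrease cannot improve on gradient descent at all. In particular, the attraction region of modified Laplacian smoothing gradient descent at the canonical saddle has dimension $n-1$, not $\lfloor (n-1)/2\rfloor$ as previously stated.
\end{abstract}

\section{Introduction}
Many learning problems take the form $\min_{x\in\R^n}f(x)$ with $f$ nonconvex and $n$ so large that only gradients are affordable. Gradient descent (GD) may then converge to a saddle point. The starting points for which this happens form the \emph{attraction region} of the saddle. For strict saddles and small steps this region is a null set \cite{Lee}, and random perturbations lead away from it quickly \cite{Jin}.

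Kreusser, Osher and Wang \cite{KOW} raised a finer question: can a deterministic gradient method reduce the \emph{dimension} of the attraction region and remain as fast as GD? They studied modified Laplacian smoothing gradient descent (mLSGD),
\begin{equation}\label{eq:mlsgd}
x^{k+1}=x^k-\eta\,(I-\sigma(k)L)^{-1}\nabla f(x^k),
\end{equation}
where $L\preceq0$ is the periodic discrete Laplacian and $\sigma(k)\ge0$ is eventually constant. For the quadratic with Hessian $\diag(1,\dots,1,-1)$, their Theorem~1 states that the dimension drops from $n-1$ to $\lfloor(n-1)/2\rfloor$. We show that this statement is incorrect. Other schemes do achieve such a reduction, and we compute what it costs.

Earlier work treats dimension and speed separately. O'Neill and Wright \cite{OW} showed that the heavy-ball method, like GD, has one unstable direction per negative eigenvalue. Mu\c{s}at and Boumal \cite{MB} proved measure-zero results for time-dependent iterations with a common invariant splitting. On convex quadratics, lower bounds for stationary linear methods were developed in \cite{ASS}. The heavy-ball factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ was shown to be optimal for time-invariant and periodic methods in \cite{UPS,WCJG}, which corresponds to the case $m=1$ below. Finally, a deterministic method needs $\Omega(n)$ queries to leave an adversarially rotated saddle \cite{CDHS,DJSB}. That cost is paid once, and does not restrict the asymptotic rate. We know of no earlier trade-off between the rate and the dimension of the attraction region.

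\subsection{Our Contribution}
We allow all schemes whose steps are combinations of past gradients with prescribed matrix coefficients. Fix $0<\mu<\ell$, and put
\[
\kappa=\frac\ell\mu,\qquad g_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
A scheme has \emph{rate} $c$ if its error after $k$ gradients decays like $e^{-ck}$ on quadratics with spectrum in $[\mu,\ell]$. The heavy-ball method has rate $g_0$.

\paragraph{The exact trade-off}
Write $n=2^{4i+j}\cdot(\text{odd})$ with $0\le j\le3$, and let $\varrho(n)=8i+2^j$ be the Radon--Hurwitz number. For $1\le m\le n$ set
\[
m^*=\begin{cases}m,&\min\{m-1,n-m\}<\varrho(n),\\ m+1,&\text{otherwise.}\end{cases}
\]
Our main result, Theorem~\ref{th:main}, says that the supremum of the rates compatible with codimension $m$ at saddles of index one is $g_0/m^*$. This concerns eventually periodic schemes, the setting of \cite[Theorem~1]{KOW}. The same constant governs all schemes at finite times.

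\paragraph{A lower bound at each saddle point}
We extend Chebyshev's extremal inequality to products of singular values (Theorem~\ref{th:major}). For every eventually periodic scheme of rate $c>0$ and every Hessian $B$, it gives
\begin{equation}\label{eq:budget}
c\cdot\codim\W(B)\le\sum_{i=1}^n g(\lambda_i(B)),
\end{equation}
where $\W(B)$ is the attraction region and $g$ is the Green function of $[\mu,\ell]$.

\paragraph{One scheme for all saddle points}
At every rate below $g_0/(m+1)$, a single periodic scheme has codimension at least $m$ at all nondegenerate quadratic saddles, whatever their index, orientation and eigenvalues (Theorem~\ref{th:all}). For $m=n$, each attraction region consists of the saddle alone.

\subsection{Notation}
Throughout, $n\ge2$ and $B$ is a real symmetric $n\times n$ matrix. Norms are Euclidean or spectral, and $s_1\ge s_2\ge\cdots$ are singular values. We write $\cC$ for the set of $B$ with spectrum in $[\mu,\ell]$. We write $\cS$ for the set of $B$ with one eigenvalue in $[-\ell,0)$ and $n-1$ eigenvalues in $[\mu,\ell]$.

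\subsection{Organization}
Section~\ref{sec:alg} defines the schemes and treats descent methods. Section~\ref{sec:upper} contains the constructions, and Section~\ref{sec:lower} the matching bounds. Section~\ref{sec:ex} gives examples.

\section{Algorithms}\label{sec:alg}
\subsection{Linear gradient schemes}
\begin{definition}
A \emph{linear gradient scheme} is a family of matrices $H_{kj}\in\R^{n\times n}$, independent of $f$ and $x^0$, with iterates
\begin{equation}\label{eq:scheme}
x^k=x^0-\sum_{j<k}H_{kj}\nabla f(x^j).
\end{equation}
It is \emph{eventually periodic} if there are $h,\tau\ge1$ and $k_0\ge h-1$ such that, for all $f$ and $x^0$,
\[
x^{k+1}=\sum_{j=0}^{h-1}\big(C_{kj}x^{k-j}-C'_{kj}\nabla f(x^{k-j})\big),\qquad k\ge k_0,
\]
with fixed matrices $C_{kj},C'_{kj}$ that are $\tau$-periodic in $k$.
\end{definition}

GD, heavy-ball, cyclic coordinate descent with fixed steps, and \eqref{eq:mlsgd} are eventually periodic. On $f(x)=\frac12x^TBx$ we have $x^k=M_k(B)x^0$, where
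\begin{equation}\label{eq:M}
M_k(B)=I-\sum_{j<k}H_{kj}BM_j(B).
\end{equation}
The entries of $M_k$ are polynomials of degree at most $k$ in the entries of $B$. Moreover, $Bv=0$ implies $M_k(B)v=v$. We define the error, the rate and the attraction region by
\[
\epsilon_k=\max_{B\in\cC}\|M_k(B)\|,\qquad c=\liminf_{k\to\infty}\frac1k\log\frac1{\epsilon_k},\qquad
\W(B)=\{x:M_k(B)x\to0\}.
\]
The set $\W(B)$ is a linear subspace.

\subsection{Motivation for giving up descent}
\begin{proposition}\label{prop:descent}
Let $B$ be nonsingular with $n_+$ positive eigenvalues, and let $f(x)=\frac12x^TBx$. Suppose that for some $\alpha>0$ a linear gradient scheme satisfies
\[
f(x^{k+1})\le f(x^k)-\alpha\|\nabla f(x^k)\|^2
\]
for all $k$ and $x^0$. Then $\dim\W(B)=n_+$.
\end{proposition}
\begin{proof}
If $x^k\to0$, then $f(x^k)$ decreases to $0$. Conversely, if $f(x^k)\ge0$ for all $k$, then $\sum_k\|Bx^k\|^2<\infty$, so $x^k\to0$. Hence
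\[
\W(B)=\{x:f(M_jx)\ge0\text{ for all }j\}.
\]
Taking $j=0$ shows $\dim\W(B)\le n_+$. The preimage under $M_k$ of the positive spectral subspace of $B$ contains a subspace $W_k$ of dimension $n_+$. By monotonicity, $f(M_jx)\ge0$ for $x\in W_k$ and $j\le k$. Any limit point of $(W_k)$ in the compact Grassmannian is therefore contained in $\W(B)$.
\end{proof}

\begin{remark}[mLSGD]
If $0\le\sigma(k)\le C$, the matrix $Q_k=\eta(I-\sigma(k)L)^{-1}$ has spectrum in $[\eta/(1+4C),\eta]$. With $y=\nabla f(x^k)$, the scheme \eqref{eq:mlsgd} satisfies
\[
f(x^{k+1})\le f(x^k)-\big(1-\tfrac12\eta\|B\|\big)\,y^TQ_ky .
\]
So Proposition~\ref{prop:descent} applies to every bounded schedule when $\eta\|B\|<2$. Under the hypotheses of \cite[Theorem~1]{KOW}, the dimension is $n-1$. Both planar experiments of that paper also have an attracted line, which a grid search can miss. The proof in \cite{KOW} uses that a nonzero coefficient of the current unstable eigenvector remains nonzero when $\sigma$ changes, but the other components can cancel it.
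\end{remark}

\subsection{Chebyshev polynomials and plane fields}
Let $\xi(t)=(\ell+\mu-2t)/(\ell-\mu)$. Put $g(t)=0$ on $[\mu,\ell]$ and $g(t)=\arcosh|\xi(t)|$ elsewhere. Then $g$ is continuous, strictly decreasing on $(-\infty,\mu]$, and $g(0)=g_0$. With $T_d$ the Chebyshev polynomial, $q_d=T_d(\xi)^2$ has degree $2d$ and satisfies
\begin{equation}\label{eq:q}
q_d\ge0\ \text{ on }\R,\qquad q_d\le1\ \text{ on }[\mu,\ell],\qquad q_d(t)\ge\tfrac14e^{2dg(t)}\ \text{ for }t\le0.
\end{equation}

We use three classical theorems.
\begin{itemize}
\item (Hurwitz--Radon; see \cite{Adams}.) For $e<\varrho(n)$ there are matrices $J_1,\dots,J_e$ such that $v,J_1v,\dots,J_ev$ are orthonormal for every unit vector $v\in\R^n$.
\item (Steenrod \cite[\S27]{Steenrod}.) If $2e\le n-1$ and $S^{n-1}$ has a continuous field of tangent $e$-planes, then it has $e$ pointwise independent continuous tangent vector fields.
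\item (Adams \cite{Adams}.) $S^{n-1}$ does not have $\varrho(n)$ such vector fields.
\end{itemize}

\begin{lemma}\label{lem:fields}
\textup{(i)} If $m^*=m$, there is a linear map $P$ on $n\times n$ matrices such that, for every unit $v$, $P(vv^T)$ is an orthogonal projector of rank $m-1$ that annihilates $v$.

\textup{(ii)} If there is a continuous family $(W_v)_{v\in S^{n-1}}$ of $(n-m)$-dimensional subspaces with $v\notin W_v$, then $m^*=m$.
\end{lemma}
\begin{proof}
Let $e=\min\{m-1,n-m\}$, so that $2e\le n-1$. For (i), take $P(V)=\sum_{i\le e}J_iVJ_i^T$ if $e=m-1$. Otherwise take $P(V)=(\tr V)I-V-\sum_{i\le e}J_iVJ_i^T$.

For (ii), the orthogonal projection onto $v^\perp$ is injective on $W_v$. The images form a field of tangent $(n-m)$-planes, and their orthogonal complements in $v^\perp$ form a field of tangent $(m-1)$-planes. The theorems of Steenrod and Adams give $e<\varrho(n)$.
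\end{proof}

\section{Linear Gradient Schemes Can Shrink the Attraction Region}\label{sec:upper}
We call the first $k$ steps of a scheme a \emph{block}. It is \emph{$m$-repelling at $B$} if $M_k(B)$ is symmetric and has at least $m$ eigenvalues larger than $1$. Restarting a block from its last iterate gives a periodic scheme with $M_{jk+i}=M_iM_k^j$ for $0\le i<k$. This scheme satisfies
\begin{equation}\label{eq:restart}
c\ge\frac1k\log\frac1{\epsilon_k},\qquad \codim\W(B)\ge m\ \text{ wherever the block is $m$-repelling.}
\end{equation}
Our blocks use a negative eigenvector as an amplifier. We pass $m$ coordinates through it in turn. Since its direction is unknown, we do so in many rounds, of which only a bounded number can fail.

\subsection{From amplifiers to schemes}
Let $R(B)$ be a matrix whose entries are polynomials in those of $B$. It has \emph{cost} at most $\chi$ if a fixed program computes $z\mapsto R(B)z$ by additions, multiplications by constant matrices, and at most $\chi$ products of $B$ with a vector. Cost is subadditive under sums and products. A univariate polynomial of degree $d$ in $B$ has cost at most $d$. Every $R$ has finite cost, because $B_{ij}z=e_i^TB(ze_j)$ for a scalar $z$.

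If $R$ has cost at most $\chi$, some block has $M_{\chi+1}(B)=I-R(B)B$. Indeed, run the program on $\nabla f(x^0)$. When it asks for its $j$th product $Bw$, set $x^j=x^0+w$ and supply $\nabla f(x^j)-\nabla f(x^0)$. Finally subtract the output from $x^0$. All these points have the form \eqref{eq:scheme}.

\begin{lemma}\label{lem:assemble}
Let $D\ge1$ be an integer and $0<\delta\le1$. Let $X(B)$ be a polynomial matrix with $n$ columns, such that $X$ and $X^T$ have cost at most $\chi$ and $\|X\|\le e^{-Dg_0}$ on $\cC$. There is a block with
\[
k=2D+2\chi+2,\qquad \epsilon_k\le C_\kappa D^2\delta^{-1}e^{-2Dg_0},
\]
where $C_\kappa$ depends only on $\kappa$. It is $m$-repelling at every nonsingular $B$ that has a unit eigenvector $v$ with negative eigenvalue such that
\begin{equation}\label{eq:amp}
\langle v,z\rangle^2+\|X(B)z\|^2\ge\delta\|z\|^2\quad\text{on some $m$-dimensional subspace.}
\end{equation}
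\end{lemma}
\begin{proof}
Let $u(t)=q_D(t)/q_D(0)=\prod_{i=1}^D(1-t/t_i)^2$, where $\mu<t_1<\dots<t_D<\ell$. Put $b=-u'(0)=2\sum_i1/t_i\le2D/\mu$. Then $u(t)\ge1-bt$ on $\R$: the function $u$ is convex on $(-\infty,t_1]$, and $1-bt<0$ beyond $t_1$. Since $1+bt+b^2t^2>0$, it follows that
\begin{equation}\label{eq:tangent}
u(t)(1+bt+b^2t^2)\ge\max\{0,1-b^3t^3\}\ge1-b^2t^2 .
\end{equation}
Set $\Lambda=2b^2/\delta$ and $p(t)=u(t)\big(1+bt+(b^2+\Lambda)t^2\big)$. As $p(0)=1$ and $p'(0)=0$, we can write $p(t)=1+t^2y(t)$ with $\deg y=2D$. By \eqref{eq:tangent}, $y\ge\Lambda u-b^2$ on $\R$. Define
\[
Y=y(B)+\Lambda X^TX,\qquad M=I+BYB=p(B)+\Lambda BX^TXB .
\]
The matrix $-BY$ has cost at most $2D+2\chi+1$, so $M=M_k$ for a block of the stated length. On $[\mu,\ell]$ we have $0\le u\le4e^{-2Dg_0}$, and also $b\ell\le2D\kappa$. The second expression for $M$ now gives the bound on $\epsilon_k$.

Since $u\ge0$ on $\R$ and $u\ge1$ on the negative axis, $u(B)\succeq vv^T$. On the subspace in \eqref{eq:amp} we obtain $z^TYz\ge(\Lambda\delta-b^2)\|z\|^2=b^2\|z\|^2$. Thus $Y$ has at least $m$ positive eigenvalues. By Sylvester's law of inertia, so does $M-I=BYB$.
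\end{proof}

The next lemma selects the rounds. Wronskians are used in the same way for subspace designs by Guruswami and Kopparty \cite{GK}.

\begin{lemma}\label{lem:design}
Let $(P_v)_{v\in S^{n-1}}$ be a continuous family of orthogonal projectors of rank $r$, with $0\le r<n$, and let $N>n^2$. There are unit vectors $a_1,\dots,a_N$, matrices $F_1,\dots,F_N\in\R^{n\times r}$ and $\beta>0$ such that, for every $v$, at least $N-n^2$ indices $j$ satisfy
\[
\langle a_j,v\rangle^2\ge\beta\qquad\text{and}\qquad P_vF_jF_j^TP_v\succeq\beta P_v .
\]
\end{lemma}
\begin{proof}
Let $a(t)=(1,t,\dots,t^{n-1})^T$, $a_j=a(j)/\|a(j)\|$ and $F_j=[a(j),a'(j),\dots,a^{(r-1)}(j)]$. The polynomial $\langle a(t),v\rangle$ has at most $n-1$ zeros. If $z_1,\dots,z_r$ is a basis of $\ran P_v$, the polynomials $\langle a(t),z_i\rangle$ are linearly independent. Their Wronskian is thus a nonzero polynomial of degree at most $r(n-1)$, and $P_vF_j$ has rank $r$ unless $j$ is one of its zeros.

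Hence fewer than $n^2$ of the numbers $\min\{\langle a_j,v\rangle^2,s_r(P_vF_j)^2\}$ vanish, where the second entry is omitted if $r=0$. The $(N-n^2)$th largest of them is a positive continuous function of $v$. Let $\beta$ be its minimum.
\end{proof}

For the rest of this section $N>n^2$ is fixed, and $d\ge2$ is an integer. Constants in $O(\cdot)$ and $\gtrsim$ may depend on $n,N,\mu,\ell,\gamma$, but not on $d$ or $B$.

\subsection{General quadratic functions with saddle points}
\begin{theorem}\label{th:all}
Let $\gamma\ge0$ and $g_\gamma=g(-\gamma)$. There is a block with
\[
k=4Nd\,(m+g_\gamma/g_0)+O(1),\qquad \log(1/\epsilon_k)\ge4(N-n^2)d\,g_\gamma-O(\log d),
\]
that is $m$-repelling at every nonsingular $B$ with $\lambda_{\min}(B)\le-\gamma$. Consequently, for every
\[
c<\Big(\frac1{g_0}+\frac m{g_\gamma}\Big)^{-1},
\]
one periodic scheme of rate at least $c$ has $\codim\W(B)\ge m$ for all these $B$.
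\end{theorem}
\begin{proof}
Take $a_j$ and $\beta$ from Lemma~\ref{lem:design} with $r=0$. Set $D=\lceil2Nd\,g_\gamma/g_0\rceil$ and
\[
\phi(B)=\prod_{j=1}^N\frac{1+a_j^Tq_d(B)a_j}2,\qquad X(B)=e^{-Dg_0}\phi(B)\,[\,I_m\ \ 0\,].
\]
Multiplying a scalar by $\phi(B)$ costs at most $2Nd$, so $X$ and $X^T$ have cost at most $2mNd$. On $\cC$ we have $0\le\phi\le1$.

Let $B$ be as in the statement, and let $v$ be a unit eigenvector for $\lambda_{\min}(B)<0$. By \eqref{eq:q}, $q_d(B)\succeq\frac14e^{2dg_\gamma}vv^T$. Therefore
\[
\phi(B)\ge2^{-N}\big(\tfrac14\beta e^{2dg_\gamma}\big)^{N-n^2}.
\]
So \eqref{eq:amp} holds on the span of the first $m$ coordinate vectors, with some $\delta\gtrsim e^{-4n^2dg_\gamma}$ independent of $B$. Lemma~\ref{lem:assemble} gives the block. For the last claim, take first $N$ and then $d$ large in \eqref{eq:restart}.
\end{proof}

\subsection{Improvement for saddle points of index one}
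For $\gamma=0$, Theorem~\ref{th:all} approaches the rate $g_0/(m+1)$. It ignores the term $\langle v,z\rangle^2$ in \eqref{eq:amp}. To use that term, we amplify only $m-1$ directions, all orthogonal to the unknown $v$.

\begin{theorem}\label{th:one}
If $m^*=m$, there is a block with
\[
k=4Ndm+O(1),\qquad \log(1/\epsilon_k)\ge4(N-n^2)d\,g_0-O(\log d),
\]
that is $m$-repelling at every $B\in\cS$.
\end{theorem}
\begin{proof}
Set $D=2Nd$. For $m=1$, apply Lemma~\ref{lem:assemble} with $X=0$ and $\delta=1$. Now let $m\ge2$. Take $P$ from Lemma~\ref{lem:fields}(i), and apply Lemma~\ref{lem:design} to $P_v=P(vv^T)$. Denote the columns of $F_j$ by $w_{j1},\dots,w_{j,m-1}$.

\emph{Step 1: polynomial maps into $\ran P_v$.} Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$. Put $A_l=\adj(B-\lambda_lI)$ and
\[
G_{ji}(B)=\sum_{l=1}^nP(A_l)\,w_{ji}\,a_j^TA_l .
\]
Each summand is the same polynomial in $\lambda_l$ and the entries of $B$. Since $\sum_l\lambda_l^r=\tr B^r$ for every $r$, the matrix $G_{ji}$ is polynomial in the entries of $B$. It does not depend on $d$, so it and its transpose have cost $O(1)$.

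In an orthonormal eigenbasis, $A_l=\omega_lv_lv_l^T$ with $\omega_l=\prod_{l'\ne l}(\lambda_{l'}-\lambda_l)$. For $B\in\cS$ and $v=v_1$ this gives
\begin{equation}\label{eq:G}
G_{ji}(B)v=\omega_1^2\langle a_j,v\rangle P_vw_{ji},\qquad \omega_1\ge\mu^{n-1}.
\end{equation}

\emph{Step 2: the amplifier.} Let $\nu=1/(18N)$. Choose $\eta_0>0$ such that $\eta_0\sum_i\|G_{ji}(B)\|^2\le\nu$ for all $j$ and all $B$ with $\|B\|\le\ell$. Define
\[
E_j=I+\eta_0\sum_{i=1}^{m-1}G_{ji}\,q_d(B)\,G_{ji}^T,\qquad X=\tfrac12e^{-Dg_0}E_N\cdots E_1 .
\]
The $E_j$ are symmetric, so $X$ and $X^T$ have cost at most $2(m-1)Nd+O(1)$. On $\cC$ we have $\|E_N\cdots E_1\|\le(1+\nu)^N\le2$.

For $B\in\cS$, we have $\|q_d(B)-q_d(\lambda_1)vv^T\|\le1$. By \eqref{eq:G},
\[
E_j=I+S_j+R_j,\qquad S_j=\eta_0q_d(\lambda_1)\omega_1^4\langle a_j,v\rangle^2P_vF_jF_j^TP_v,\qquad\|R_j\|\le\nu .
\]
Let $\psi_j\ge0$ be the least eigenvalue of $S_j$ on $\ran P_v$. By Lemma~\ref{lem:design} and \eqref{eq:q}, at least $N-n^2$ indices satisfy $\psi_j\gtrsim e^{2dg_0}$.

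\emph{Step 3: growth in a cone.} We verify \eqref{eq:amp} on the $m$-dimensional space $\R v\oplus\ran P_v$. Let $z$ be a unit vector in it. If $\langle v,z\rangle^2\ge\frac12$, any $\delta\le\frac12$ works. Otherwise put
\[
z_j=E_j\cdots E_1z,\qquad\alpha_j=\|P_vz_j\|,\qquad\zeta_j=\|(I-P_v)z_j\|,
\]
so that $\alpha_0\ge1/\sqrt2\ge\zeta_0$. We claim that $\zeta_j\le(1+j/N)\alpha_j$ for $j\le N$. If this holds for $j-1$, then $\zeta_{j-1}\le2\alpha_{j-1}$ and $\|z_{j-1}\|\le3\alpha_{j-1}$. Hence
\begin{equation}\label{eq:cone}
\alpha_j\ge(1+\psi_j-3\nu)\alpha_{j-1},\qquad\zeta_j\le\zeta_{j-1}+3\nu\alpha_{j-1}.
\end{equation}
The ratio $\zeta_j/\alpha_j$ thus exceeds its predecessor by at most $9\nu/(1-3\nu)\le1/N$, which proves the claim.

Multiplying the first inequalities in \eqref{eq:cone} gives $\alpha_N\gtrsim e^{2(N-n^2)dg_0}$, and so $\|Xz\|\gtrsim e^{-2n^2dg_0}$. Therefore \eqref{eq:amp} holds with some $\delta\gtrsim e^{-4n^2dg_0}$ independent of $B$. Lemma~\ref{lem:assemble} completes the proof.
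\end{proof}

\section{Convergence Rate of Schemes with a Small Attraction Region}\label{sec:lower}
Chebyshev's inequality bounds the growth of a polynomial outside $[\mu,\ell]$. Applied to an $r\times r$ minor of $M_k$, which has degree up to $rk$, it would let a single eigenvalue expand $r$ directions at full speed. However, one gradient evaluation passes only one scalar through each eigenvector, and this limits the degree in each eigenvalue to $k$. The last step of the proof below is a standard Bernstein--Walsh argument for a given Newton polytope; compare \cite{BL}.

\begin{theorem}\label{th:major}
For any linear gradient scheme, let $Z(B)$ be a vertical stack of some of the matrices $M_0(B),\dots,M_k(B)$, and let $\epsilon=\max_\cC\|Z\|$. Number the eigenvalues of $B$ so that $g(\lambda_1)\ge\dots\ge g(\lambda_n)$. Then
\[
\prod_{i=1}^rs_i(Z(B))\le\epsilon^r\exp\Big(k\sum_{i=1}^rg(\lambda_i)\Big),\qquad r=1,\dots,n .
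\]
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and put $B_t=\sum_it_iv_iv_i^T$. Let the columns of $U$ and $V$ be the $r$ leading left and right singular vectors of $Z(B)$. The polynomial
\[
\Delta(t)=\det\big(U^TZ(B_t)V\big)
\]
has total degree at most $rk$. It is bounded in modulus by $\epsilon^r$ on $[\mu,\ell]^n$, and $\Delta(\lambda)$ is the product to be estimated.

We show that $\Delta$ has degree at most $k$ in each $t_i$. Let $H$ be the strictly lower triangular block matrix with blocks $H_{jl}$, $0\le l<j\le k$. Put $A(t)=I+H(I_{k+1}\otimes B_t)$, so that $\det A(t)=1$. By \eqref{eq:M}, the stack of all of $M_0,\dots,M_k$ is $A(t)^{-1}$ times a stack of identity matrices. Hence $U^TZ(B_t)V=RA(t)^{-1}C$ for constant matrices $R$ and $C$, and the Schur complement formula gives
\[
\Delta(t)=\det\begin{pmatrix}A(t)&C\\-R&0\end{pmatrix}.
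\]
This matrix is affine in $t_i$. The coefficient of $t_i$ has the same rank as $H(I_{k+1}\otimes v_i)$, which has $k+1$ columns, the last of them zero. So this rank, and hence the degree in $t_i$, is at most $k$.

Substitute $\xi(t_i)=(w_i+w_i^{-1})/2$. Then $\Delta$ becomes a Laurent polynomial $Q(w)$ with $|Q|\le\epsilon^r$ on the unit torus. Its exponent vectors $\alpha$ satisfy $|\alpha_i|\le k$ and $\sum_i|\alpha_i|\le rk$, so
\[
\sum_i\alpha_ig(\lambda_i)\le\Gamma:=k\sum_{i\le r}g(\lambda_i).
\]
The point $t=\lambda$ corresponds to $w_i=u_ie^{g(\lambda_i)}$ for some $|u_i|=1$. The entire function
\[
F(z)=e^{-\Gamma z}\,Q\big(u_1e^{zg(\lambda_1)},\dots,u_ne^{zg(\lambda_n)}\big)
\]
is bounded on the right half-plane, and $|F|\le\epsilon^r$ on the imaginary axis. The Phragm\'en--Lindel\"of principle gives $|F(1)|\le\epsilon^r$, as required.
\end{proof}

For a unit vector $v$ we use the test matrices
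\[
B(v,t)=\ell I+(t-\ell)vv^T .
\]
They satisfy $\sum_ig(\lambda_i)=g(t)$, and they lie in $\cS$ for $-\ell\le t<0$. Since $M_k(B(v,0))v=v$, Theorem~\ref{th:major} gives $\epsilon_k\ge e^{-kg_0}$. In particular, $c\le g_0$.

Now consider an eventually periodic scheme. Let $Z_j(B)$ be the stack of the $h$ matrices $M_k(B)$ with $k_0+j\tau-h<k\le k_0+j\tau$. Then $Z_j=\Phi^jZ_0$, where the period map $\Phi(B)$ is polynomial in $B$. For $0<\theta\le1$, let $\Pi_\theta(B)$ be the spectral projector of $\Phi(B)$ for the eigenvalues of modulus at least $\theta$. The iterates in one period are fixed linear functions of the preceding stack, so
\begin{equation}\label{eq:W}
\W(B)=\{x:\Phi^jZ_0x\to0\}=\ker\Pi_1Z_0 .
\end{equation}

\begin{lemma}\label{lem:rank}
If an eventually periodic scheme has rate $c>0$, then for every $B$ and $0<\theta\le1$,
\[
\big(c+\tau^{-1}\log\theta\big)\,\rank\Pi_\theta Z_0\le\sum_{i=1}^ng(\lambda_i(B)).
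\]
For $\theta=1$ this is \eqref{eq:budget}.
\end{lemma}
\begin{proof}
Let $r$ be the rank, which we may assume positive. On $\ran\Pi_\theta$, the inverse of $\Phi$ has spectral radius at most $1/\theta$. Uniformly over unit vectors $x$ in the $r$-dimensional space $(\ker\Pi_\theta Z_0)^\perp$, we get
\[
\|\Pi_\theta\|\,\|Z_jx\|\ge\|\Phi^j\Pi_\theta Z_0x\|\ge\theta^je^{-o(j)}.
\]
Thus $s_r(Z_j(B))\ge\theta^je^{-o(j)}$. Also $\max_\cC\|Z_j\|\le e^{-c\tau j+o(j)}$. Apply Theorem~\ref{th:major} with $k=k_0+j\tau$, take logarithms, divide by $j\tau$ and let $j\to\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $1\le m\le n$.
\begin{enumerate}
\item[(a)] Among eventually periodic schemes with $\dim\W(B)\le n-m$ for all $B\in\cS$, the supremum of the rate is $g_0/m^*$.
\item[(b)] Let $K(\epsilon)$ be the least $k$ for which some linear gradient scheme has $\epsilon_k\le\epsilon$ and $s_m(M_k(B))\ge1$ for all $B\in\cS$. Then
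\[
\frac{m^*}{g_0}\log\frac1\epsilon\le K(\epsilon)\le(1+o(1))\,\frac{m^*}{g_0}\log\frac1\epsilon ,
\]
where the lower bound holds for all $0<\epsilon<1$, and the upper bound as $\epsilon\to0$ with $n,\mu,\ell$ fixed.
\end{enumerate}
\end{theorem}

The condition $s_m\ge1$ in (b) says that the first $k$ steps do not strictly contract any subspace of dimension larger than $n-m$ towards the saddle.

\begin{proof}
\emph{Attainability.} Use Theorem~\ref{th:one} if $m^*=m$, and Theorem~\ref{th:all} with $\gamma=0$ otherwise. In both cases the block is $m$-repelling on $\cS$, with
\[
k=4Ndm^*+O(1),\qquad\log(1/\epsilon_k)\ge4(N-n^2)dg_0-O(\log d).
\]
For (a), apply \eqref{eq:restart}, and let $d\to\infty$ and then $N\to\infty$. For (b), take the least $d$ for which this estimate guarantees $\epsilon_k\le\epsilon$, and let $\epsilon\to0$ and then $N\to\infty$.

\emph{Optimality in (b).} By continuity, $M=M_k(B(v,0))$ has $s_m(M)\ge1$ for every $v$. Theorem~\ref{th:major} gives $1\le\epsilon^me^{kg_0}$, which settles the case $m^*=m$.

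Let $m^*=m+1$, so that $m<n$, and suppose that $\epsilon^{m+1}e^{kg_0}<1$. Theorem~\ref{th:major} now gives $s_{m+1}(M)<1\le s_m(M)$ for every $v$. Because of this gap, the spectral subspace $W_v$ of the $n-m$ smallest eigenvalues of $M^TM$ is continuous in $v$. The matrix $M$ shortens every nonzero vector of $W_v$ and fixes $v$, so $v\notin W_v$. This contradicts Lemma~\ref{lem:fields}(ii).

\emph{Optimality in (a).} We may assume $c>0$. By \eqref{eq:budget}, $mc\le g(t)$ for $-\ell\le t<0$. Letting $t\to0$ gives $mc\le g_0$.

Let $m^*=m+1$, and suppose that $(m+1)c>g_0$. Choose $0<\gamma\le\ell$ and $0<\theta_0<1$ with
\[
(m+1)\big(c+\tau^{-1}\log\theta_0\big)>g(-\gamma).
\]
Let $-\gamma\le t<0$ and $\theta_0\le\theta\le1$. At $B(v,t)$, Lemma~\ref{lem:rank} gives $\rank\Pi_\theta Z_0\le m$. By \eqref{eq:W}, the kernel of $\Pi_\theta Z_0$ lies in the attraction region, which has codimension at least $m$. Therefore
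\begin{equation}\label{eq:gap}
\W(B(v,t))=\ker\Pi_\theta Z_0,\qquad\rank\Pi_\theta Z_0=m .
\end{equation}
At any point of $S^{n-1}\times[-\gamma,0]$ we can pick $\theta\in(\theta_0,1)$ that is not the modulus of an eigenvalue of $\Phi$. Then $\Pi_\theta Z_0$ is continuous near that point. By \eqref{eq:gap}, $\W(B(v,t))$ is a continuous family of $(n-m)$-dimensional subspaces for $t<0$.

At a point $(v,0)$, all iterates starting from $v$ equal $v$. So $Z_0v$ is a nonzero fixed vector of $\Phi$, and $\Pi_\theta Z_0v\ne0$. With $\theta$ chosen as above, this inequality persists on a neighbourhood of the point. By \eqref{eq:gap} and compactness of the sphere, there is a single $t<0$ with $v\notin\W(B(v,t))$ for all $v$. This again contradicts Lemma~\ref{lem:fields}(ii).
\end{proof}

\begin{remark}[Smooth nonlinear methods]
Suppose that $x^k=x^0-\Psi_k(\nabla f(x^0),\dots,\nabla f(x^{k-1}))$, where $\Psi_k(0)=0$ and $\Psi_k$ is differentiable at $0$. Let $x^*$ be a critical point of $f\in C^2$. By the chain rule, the Jacobian of $x^0\mapsto x^k$ at $x^*$ is $M_k(\nabla^2f(x^*))$ for the linearized scheme. Theorem~\ref{th:major} and the lower bound in (b) therefore apply to these Jacobians.
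\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Example 1: keeping the rate of GD}
Optimally tuned GD has rate $c_{\rm GD}=\log\frac{\kappa+1}{\kappa-1}$, and $g_0/c_{\rm GD}=\sqrt\kappa+o(1)$ as $\kappa\to\infty$. By Theorem~\ref{th:main}(a), the largest codimension on $\cS$ that an eventually periodic scheme can guarantee at this rate is
\[
\min\{n,\sqrt\kappa\}+O(1).
\]
By Theorem~\ref{th:all}, the same formula holds for the class of all nondegenerate saddles. The factor $\sqrt\kappa$ gained by acceleration can be spent on speed or on dimension.

\subsection{Example 2: the canonical saddle}
Let $B=\ell\diag(1,\dots,1,-1)$, as in \cite{KOW}, and ask for codimension $m$ at this one matrix. At rate $c_{\rm GD}$, inequality \eqref{eq:budget} requires $m\le g(-\ell)/c_{\rm GD}$. Theorem~\ref{th:all} with $\gamma=\ell$ attains every $m\le n$ with $m<g(-\ell)(1/c_{\rm GD}-1/g_0)$. Since $g(-\ell)=2\log(1+\sqrt2)+O(1/\kappa)$, the largest codimension for eventually periodic schemes is
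\[
\min\{n,\kappa\log(1+\sqrt2)\}+O(\sqrt\kappa).
\]
So the dimension $\lfloor(n-1)/2\rfloor$ is compatible with the linear rate of GD up to $n\approx1.76\,\kappa$, and not beyond.

\subsection{Example 3: an aperiodic scheme}
Periodicity cannot be dropped from Theorem~\ref{th:main}(a). Let $y^j=T_j(\xi(B))x^0/T_j(\xi(0))$ be the Chebyshev iterates, and let $U_1,U_2,\dots$ cycle through the $n^2$ matrix units. Set $x^1=x^0$ and
\[
x^{2j}=y^j,\qquad x^{2j+1}=y^j+e^{-jg_0}\,T_{j-i!}(\xi(B))\,U_iBx^0\qquad\text{for }i!\le j<(i+1)!.
\]
The difference of these two gradients supplies the product needed for the next step of the second Chebyshev recurrence. Hence this is a linear gradient scheme, and its rate is at least $g_0/2$.

Let $B\in\cS$ have negative eigenpair $(\lambda,v)$, and let $x^0\ne0$. Then $v^TU_iBx^0$ takes some nonzero value for infinitely many $i$. Since $g(\lambda)>g_0$, the difference $x^{2j+1}-x^{2j}$ is unbounded along $j=(i+1)!-1$. Thus $\W(B)=\{0\}$.

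Nevertheless, if $g(\lambda)<\frac32g_0$, Theorem~\ref{th:major} shows that $s_3(M_k(B))$ decays exponentially. At every large time, a subspace of codimension two has been brought exponentially close to the saddle; that subspace merely keeps moving. For aperiodic schemes, part (b) is therefore the appropriate statement.

\section{Concluding Remarks}
The dimension of the attraction region can be reduced deterministically, as Kreusser, Osher and Wang envisaged, but not by a linear scheme with sufficient decrease. For eventually periodic schemes, and for all linear schemes at finite times, codimension $m$ slows the optimal method by the factor $m^*\in\{m,m+1\}$.

Our constructions establish sharpness and are not intended for practice. They have long periods and large coefficients, they may leave a saddle uphill, and we claim no global convergence on nonquadratic functions. Methods that choose their coefficients from the data, such as conjugate gradients, lie outside the model. When $m^*=m+1$, the optimal rate is the same for $\cS$ and for the class of all nondegenerate saddles. When $m^*=m\ge2$, we have only shown that the optimal rate for the larger class lies between $g_0/(m+1)$ and $g_0/m$.

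\end{document}
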